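# Active Localization of Unstable Systems from One Bit: A Quadratic Dimension Bound, and Optimal Rates under Full Actuation

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent follows controllable linear dynamics in $\mathbb R^n$, with all eigenvalues outside the unit circle. Its only measurement is a bit, initially positive, that reports whether it is near an unknown landmark. Yuceel, Liberzon and Mitra recover the initial state exponentially fast, under a condition that requires the system matrix $A$ to be exponentially close in $n$ to the identity. We prove a theorem with a weaker condition and a stronger conclusion. The exponential factor becomes $O(n^2)$, which is the best possible order. The rate is faster, and the current state and the landmark can be recovered as well. For fully actuated systems satisfying the new condition, with full-dimensional priors, we determine the optimal joint rate for state and landmark and, for almost every $A$, the optimal rate for the initial state. Finally, a fully actuated system can be localized from some full-dimensional prior if and only if $|\det A|<2$.

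## 1 Introduction

A proximity detector is about the simplest sensor a robot can carry. When the dynamics are unstable, its bits must both locate the robot and offset the growth of uncertainty.

For sensors that can be designed freely, this balance is described by data-rate theorems [3, 4] and estimation entropy [5]. Set-membership estimation with adjustable thresholds is studied in [6]. A proximity detector is more restrictive, because its threshold is a fixed sphere with an unknown center. Liberzon and Mitra [2] characterized the agent–landmark pairs that such sensors cannot distinguish.

Our setting is that of Yuceel, Liberzon and Mitra [1]. The state obeys $x_{k+1}=Ax_k+Bu_k$, all eigenvalues of $A$ have modulus greater than one, and $(A,B)$ is controllable with index $\nu$. The agent learns only whether $\|x_k-m\|\le r$, which is true at $k=0$. The landmark $m$ lies in a known set $M$. Theorem 6.3 of [1] assumes

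$$
\Big(2+\frac{\operatorname{diam}M}{r}\Big)\max_{2\le k\le N\nu+1}\|A^k-I\|\le\frac{1-\eta}{3-\eta}\sqrt{\frac{2(n+1)}{n}}. \tag{1}
$$

Here $N\ge2^n$ is the size of a smallest cover of the unit sphere by open caps of angular radius $\pi/6$, and $\eta$ is the largest inner product of two distinct cap centers. The theorem concludes that the initial-state estimate has diameter $O(a^k)$. Its proof gives $a=\lambda_{\min}^{-c}$ with $0<c<1$, where $\lambda_{\min}$ is the smallest eigenvalue modulus. Convergence of the landmark estimate is left open there.

Our first contribution replaces (1) by

$$
\Big(2+\frac{\operatorname{diam}M}{r}\Big)\|A^\nu-I\|\le\frac1{c_n},\qquad c_1=2,\quad c_n=3n(n+1)\ \ (n\ge2). \tag{2}
$$

Condition (1) implies (2) in every dimension, and the order $n^2$ cannot be lowered.

Our second contribution concerns the rate. Under (2), the current state and the landmark can both be recovered exponentially fast. For almost every $A$, the initial state can be recovered at any rate above

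$$
a_*=\lambda_{\min}^{-1}\big(2^{-1/\nu}|\det A|\big)^{1/(n+1)}. \tag{3}
$$

For these $A$, with full actuation and a full-dimensional prior, no rate below $a_*$ is possible. The exponent $n+1$ counts the $n$ coordinates of the state and one number describing the landmark.

Our third contribution removes closeness to the identity when the priors are small. Then $|\det A|^\nu<2$ suffices. If $|\det A|\ge2$, localization fails for every full-dimensional prior.

Several ingredients come from earlier work. The comparison of two distant times in Lemma 5.2 adapts the estimator of [1]. Halving the volume of an inflated uncertainty set, and the slab estimate that goes with it, are due to Liu, Paes Leme and Schneider [7] in contextual search; see also [8]. Counting measurement records against volume is the standard data-rate argument. Our use of Šidák's inequality follows Gluskin [9].

Sections 2 and 3 give the tools and the problem. Section 4 estimates the state once uncertainty is small, and Section 5 makes it small. Section 6 combines the two steps, Section 7 proves the lower bounds, and Section 8 evaluates the bounds on examples.

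## 2 Preliminaries

*Notation.* Norms are Euclidean or induced. $\mathcal B(c,\rho)$ is a closed ball, $\oplus$ is the Minkowski sum, and $e_1,\dots,e_n$ is the standard basis. The letter $C$ denotes constants that do not depend on time or on the true state and landmark. It may change from line to line.

We use two published theorems.

* **Szemerédi [10].** For each $\alpha>0$ and $n$ there is $J$ such that any subset of $J$ consecutive integers with at least $\alpha J$ elements contains a nonconstant arithmetic progression of $n+1$ terms.
* **Šidák [11].** For finitely many centered, jointly Gaussian variables $Z_i$ and numbers $t_i>0$, we have $\Pr(|Z_i|<t_i\ \forall i)\ge\prod_i\Pr(|Z_i|<t_i)$.

### 2.1 Convex Bodies and Spherical Cuts

The propositions of this section are proved in Appendix A.

**Proposition 2.1.** Let $K\subset\mathbb R^d$ be a convex body, with $d\ge2$.

(a) If $f$ is linear and $f(K)$ has length $L>0$, then $\operatorname{vol}(K\cap\{b\le f\le b+s\})\le(ds/L)\operatorname{vol}K$.

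(b) If $K$ contains a ball of radius $s$, then $\operatorname{diam}K\le C_d\,s^{1-d}\operatorname{vol}K$.

(c) For a unit vector $p$ and $0<\varrho\le1$, the cap $\{v:\langle v,p\rangle\ge\sqrt{1-\varrho^2}\}$ occupies at most a fraction $\varrho^{d-1}/2$ of the unit sphere.

The next fact turns a ball query into either a smaller ball or a half-space.

**Proposition 2.2.** Let $\|\zeta\|\le P$, $\|p\|=1$, $0<b\le r$ and $b<P$. Set $s=\sqrt{P^2-b^2}$ and $h=s+\sqrt{r^2-b^2}$. If $\|\zeta-hp\|\le r$, then $\|\zeta-sp\|\le b$. Otherwise $\langle\zeta,p\rangle<s$.

### 2.2 Nonresonant Matrices

**Definition 2.3.** The matrix $A$ is *nonresonant* if, for every integer $q\ge1$, the matrix $A^q$ has $n$ distinct eigenvalues.

Almost every matrix is nonresonant, since the discriminant of each $A^q$ is a nonzero polynomial in the entries of $A$.

**Proposition 2.4.** Let $A$ be nonresonant, with all eigenvalues outside the unit circle. Let $D_q(p)$ be the determinant of the matrix with rows $p^\top(A^{qj}-I)$, $j=1,\dots,n$. Some unit vector $p$ satisfies $D_q(p)\ne0$ for all $q\ge1$. Moreover, $|D_q|^{-s}$ is integrable on the unit sphere for $0<s<1$.

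## 3 Problem Formulation

The system is

$$
x_{k+1}=Ax_k+Bu_k,\qquad y_k=\mathbf 1\{\|x_k-m\|\le r\}.
$$

Throughout, $\lambda_{\min}>1$ and $(A,B)$ is controllable with index $\nu$. *Full actuation* means $\nu=1$. The priors are a set $X_0$ and a compact set $M$. As in [1], $y_0=1$, so the *configuration* $(x_0,m)$ lies in

$$
\Omega=\{(x_0,m)\in X_0\times M:\|x_0-m\|\le r\}.
$$

The prior is *full-dimensional* if $\Omega$ has nonempty interior.

A *policy* chooses $u_k$ as a deterministic function of the *record* $y_{0:k}$. The sets $\hat X_0[k]$, $\hat X_k[k]$ and $\hat M[k]$ consist of the values of $x_0$, $x_k$ and $m$ over all configurations that produce this record. In particular, $\hat X_k[k]$ is a translate of $A^k\hat X_0[k]$. A policy *localizes* if $\operatorname{diam}\hat X_0[k]\to0$ for every configuration. Rate bounds are required to hold for all $k$ and all configurations.

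Set

$$
F=A^\nu,\qquad\varepsilon=\|F-I\|,\qquad\gamma_l=\big(2^{-1/\nu}|\det A|\big)^{1/(n+l)}\quad(l\in\{1,n\}).
$$

**Theorem (Preview of Theorems 6.1 and 7.4).** *Under (2), the pair $(x_k,m)$ can be estimated at every rate above $\gamma_n$. If $A$ is nonresonant, $x_0$ can be estimated at every rate above $a_*=\gamma_1/\lambda_{\min}$. With full actuation and a full-dimensional prior, neither number can be lowered.*

Our policies use only the bits at multiples of $\nu$. Write

$$
w_t=F^tx_0,\qquad z_t=w_t-m.
$$

Then $x_{\nu t}=w_t-q_t$, where $q_t$ is determined by the inputs. By controllability, the agent can give $q_t$ any value after seeing $y_{\nu(t-1)}$. It then learns whether $\|z_t-q_t\|\le r$. We call this *probe $t$*. A vector is *known within $\rho$* if the agent has a ball of radius $\rho$ that contains it for every configuration consistent with the record.

## 4 State Estimation under Small Uncertainty

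When uncertainty is small, the agent can stay near the boundary of the sensing ball, where each bit is almost a linear threshold test. We use these tests to halve the volume of a convex set. A small copy of a fixed body is kept inside the set, so that a bound on volume gives a bound on diameter.

We treat two cases together.

* For $l=n$, let $p_i=e_i$.
* For $l=1$, assume that $A$ is nonresonant, and take $p_1$ from Proposition 2.4.

Fix $\gamma\in(\gamma_l,1)$. Suppose that the current $z$ and the landmark are known within $\rho\le r/2$, and write $m=\hat m+\mu$ with $\hat m$ known and $\|\mu\|\le\rho$. In this section the next probe is renumbered $t=0$.

Let $\Pi_i$ be the orthogonal projection onto $p_i^\perp$, and define

$$
\phi(v)=r-\sqrt{r^2-\|v\|^2},\qquad\tau_i=\langle p_i,\mu\rangle-\phi(\Pi_i\mu).
$$

Thus $\hat m+(r+\tau_i)p_i$ lies on the sensing sphere, and $|\tau_i|\le2\rho$. Also $\|\nabla\phi(v)\|\le2\|v\|/r$ for $\|v\|\le r/2$.

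We estimate $\xi_t=(w_t,\tau)\in\mathbb R^d$, where $d=n+l$. It evolves by $G=\operatorname{diag}(F,I_l)$. The functionals $f_i(w,\tau)=\langle p_i,w\rangle-\tau_i$ satisfy, for every $q\ge1$,

$$
f_i(G^{qj}\xi)=0\ \text{ for all } i \text{ and } 0\le j\le n\quad\Longrightarrow\quad\xi=0. \tag{4}
$$

Indeed, subtracting the equations for $j=0$ gives $p_i^\top(F^{qj}-I)w=0$. This forces $w=0$, by invertibility of $F^q-I$ if $l=n$ and by Proposition 2.4 if $l=1$. Then $\tau=0$.

Let $E$ be the body $\{w:\sum_{j\ge0}\|F^{-j}w\|^2\le1\}\times[-1,1]^l$, scaled so that every $|f_i|\le1$ on $E$. Then $E\subset GE$. Put $\sigma_t=\rho\gamma^{\nu t}$. Since $w_0$ is known within $2\|F\|\rho$, the agent has a ball $K_0\supset\xi_0+\sigma_0E$ of radius $C_0\rho$, with $C_0$ independent of $\rho$.

> **Algorithm 1: Bisect.** For $t=0,1,\dots$:
> 1. Choose $i$ to maximize the length of $f_i(K_t)$, and call this length $L_t$.
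> 2. Choose $\hat\xi=(\hat w,\hat\tau)\in K_t$ so that the hyperplane $f_i(\xi-\hat\xi)=0$ halves the volume of $K_t$.
> 3. Probe with $q_t=\hat w-\hat m-(r+\hat\tau_i)p_i$.
> 4. If the bit is $1$, let $K_t'=K_t\cap\{f_i(\xi-\hat\xi)\le2\sigma_t\}$. Otherwise let $K_t'=K_t\cap\{f_i(\xi-\hat\xi)\ge-2\sigma_t\}$.
> 5. Set $K_{t+1}=GK_t'$.

Lemma 4.1 bounds the volume for arbitrary bits. Lemma 4.2 shows that the true configuration is never discarded.

**Lemma 4.1.** There is $C_1$, independent of $\rho$ and of the bits, such that $\operatorname{vol}K_t\le C_1\sigma_t^d$ for all $t$.

*Proof.* We show that, in each window of time, either most cuts are efficient or the body is already small.

Let $\Phi_t=\sigma_t^{-d}\operatorname{vol}K_t$ and $\Lambda=|\det F|\gamma^{-\nu d}$. The choice of $\gamma$ gives $1<\Lambda<2$. By Proposition 2.1(a),

$$
\Phi_{t+1}\le\Lambda\min\Big\{1,\ \frac12+\frac{2d\sigma_t}{L_t}\Big\}\Phi_t .
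$$

Choose $W$ so that $\theta=\Lambda(1/2+2d/W)<1$, and call $t$ *narrow* if $L_t\le W\sigma_t$. Choose $\alpha\in(0,1)$ with $\Lambda^\alpha\theta^{1-\alpha}\le1$, and take $J$ from Szemerédi's theorem.

If fewer than $\alpha J$ times in $[t,t+J)$ are narrow, then $\Phi_{t+J}\le\Phi_t$.

Otherwise this window contains narrow times $t_j=t_0+qj$ for $0\le j\le n$. Since $G^{t_j-t-J}K_{t+J}\subset K_{t_j}$, any $\xi,\xi'\in K_{t+J}$ satisfy

$$
|f_i(G^{t_j-t-J}(\xi-\xi'))|\le W\sigma_t\qquad\text{for all } i,j.
$$

By (4), these functionals define an injective linear map. The map depends only on $t_0-t$ and $q$, which take finitely many values. Hence $\operatorname{diam}K_{t+J}\le C\sigma_{t+J}$, and so $\Phi_{t+J}\le C'$.

In both cases $\Phi_{t+J}\le\max\{\Phi_t,C'\}$. Therefore $\Phi_t\le\Lambda^J\max\{\Phi_0,C'\}$ for all $t$, and this bound does not depend on $\rho$. ∎

**Lemma 4.2.** There is $\rho_*=\rho_*(A,B,r,l,\gamma)>0$ such that, if $\rho\le\rho_*$, Bisect determines $w_t$ within $C\sigma_t$ for every $t$. For $l=n$, it also determines $m$ within $C\sigma_t$.

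*Proof.* We prove by induction that $\xi_t+\sigma_tE\subset K_t$. Given this inclusion at time $t$, Lemma 4.1 and Proposition 2.1(b) yield

$$
\operatorname{diam}K_t\le C_2\sigma_t, \tag{5}
$$

with $C_2$ independent of $\rho$. Choose $\rho_*$ so that

$$
(3+2C_2)\rho_*\le r/2,\qquad2C_2(1+C_2)\rho_*\le r,\qquad4\sqrt n\,\rho_*\le r.
$$

Put $e=w_t-\hat w$. By (5), $\|e\|\le C_2\sigma_t$ and $|\hat\tau_i|\le(2+C_2)\rho$. We have

$$
z_t-q_t=(r+\hat\tau_i)p_i+e-\mu.
$$

The component of this vector along $p_i$ is positive, and its orthogonal component has norm at most $r/2$. So the bit is $1$ exactly when

$$
r+\hat\tau_i+\langle p_i,e-\mu\rangle\le r-\phi(\Pi_i(\mu-e)),
$$

that is, when

$$
f_i(\xi_t-\hat\xi)\le\phi(\Pi_i\mu)-\phi(\Pi_i(\mu-e)).
$$

The right side has absolute value at most $2(1+C_2)(\rho/r)\,C_2\sigma_t\le\sigma_t$. Since $|f_i|\le1$ on $E$, either bit leaves $\xi_t+\sigma_tE\subset K_t'$. Applying $G$ and using $E\subset GE$ completes the induction. Now (5) gives the claim for $w_t$.

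For $l=n$ we have $\tau=\mu-(\phi(\Pi_i\mu))_{i=1}^n$. On $\mathcal B(0,\rho)$ the second term has Lipschitz constant at most $2\sqrt n\rho/r\le1/2$. Any two consistent landmarks therefore satisfy $\|\mu-\mu'\|\le2\|\tau-\tau'\|\le2C_2\sigma_t$. ∎

## 5 Contracting Control Synthesis

Initially $z_0$ is known only within $r$, and the landmark prior may be much larger. This section shows that, under (2), both uncertainties can be made as small as Section 4 requires. Lemma 5.1 improves the estimate of $z_t$ with at most $2n$ probes. Lemma 5.2 transfers the improvement to the landmark.

Let $\kappa=1+\operatorname{diam}M/r$, so that (2) reads $(1+\kappa)\varepsilon\le1/c_n$. Let $g=3/4$ if $n=1$, and $g=\sqrt{1-1/(1000n)}$ otherwise.

**Lemma 5.1.** Assume (2), and let $0<\rho\le r$. Suppose that $z_t$ is known within $\rho$ and $m$ within $\kappa\rho$. Then there is a *round* of $j$ probes, with $1\le j\le2n$ depending on the bits, after which $z_{t+j}$ is known within $g\rho$.

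*Proof.* Let $\hat z$ and $\hat m$ be the known centers. Define the predictions $\hat z_j=F^j(\hat z+\hat m)-\hat m$ and the errors $\zeta_j=z_{t+j}-\hat z_j$. Then $\|\zeta_0\|\le\rho$, and

$$
\|\zeta_j-\zeta_{j-1}\|=\|(F-I)F^{j-1}(z_t+m-\hat z-\hat m)\|\le(1+\varepsilon)^{j-1}\rho/c_n.
$$

If $n=1$, this gives $|\zeta_1|\le3\rho/2$. The probe $\hat z_1+r$ reveals whether $\zeta_1\ge0$, so $z_{t+1}$ becomes known within $3\rho/4$.

Let $n\ge2$. Since $\varepsilon\le1/(2c_n)$, we have $(1+\varepsilon)^{2n}\le(1-n/c_n)^{-1}$. For $1\le j\le2n$ it follows that

$$
\|\zeta_j-\zeta_{j-1}\|\le\delta\rho,\qquad\|\zeta_j\|\le(1+j\delta)\rho,\qquad\text{where }\delta=\frac1{n(3n+2)}.
$$

Put $s_j=\rho\sqrt{(1+j\delta)^2-g^2}$, $v_{2i-1}=e_i$ and $v_{2i}=-e_i$.

> **Algorithm 2: Contract.** For $j=1,\dots,2n$, probe with
> $$q_{t+j}=\hat z_j+\big(s_j+\sqrt{r^2-g^2\rho^2}\big)v_j .$$
> Stop at the first positive bit.

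Apply Proposition 2.2 with $P=(1+j\delta)\rho$ and $b=g\rho$. A positive bit at step $j$ gives $\|\zeta_j-s_jv_j\|\le g\rho$, as required.

Suppose instead that all bits are zero. Then $\langle\zeta_{2n},v_j\rangle\le s_j+(2n-j)\delta\rho$ for every $j$. So $\zeta_{2n}$ lies in a known box whose $i$-th half-width is

$$
\tfrac12(s_{2i-1}+s_{2i})+\big(2(n-i)+\tfrac12\big)\delta\rho .
$$

By the triangle inequality and $(s+s')^2\le2(s^2+s'^2)$, the box has circumradius at most $\rho(\sqrt{S_1}+\sqrt{S_2})$, where

$$
S_1=\frac1{2\rho^2}\sum_{j=1}^{2n}s_j^2=\frac1{1000}+\frac{2n+1}{3n+2}+\frac{(2n+1)(4n+1)}{6n(3n+2)^2},
$$

$$
S_2=\delta^2\sum_{i=0}^{n-1}\big(2i+\tfrac12\big)^2\le\frac{4n-3}{3(3n+2)^2}\le\frac1{36}.
$$

The last inequality is equivalent to $9(n-2)^2+4\ge0$.

In $S_1$, the second term equals $\frac23-\frac1{3(3n+2)}$, and the third is at most $\frac1{2(3n+2)}$. Hence $S_1\le\frac1{1000}+\frac23+\frac1{48}<0.83^2$. The circumradius is therefore less than $0.997\rho<g\rho$. ∎

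**Lemma 5.2.** Assume (2). For every $\rho_*>0$, there is a policy that makes both the current $z_t$ and $m$ known within $\rho_*$. The number of probes it uses is bounded uniformly over $\Omega$.

*Proof.* The hypotheses of Lemma 5.1 hold at $t=0$ with $\rho=r$. Fix $g'\in(g,1)$. Since $F^{-s}\to0$, there is $T$ such that

$$
\|F^{-s}\|<1\quad\text{and}\quad g\,\frac{1+\|F^{-s}\|}{1-\|F^{-s}\|}\le g'\qquad\text{for all } s\ge T.
$$

A round preserves the hypotheses of Lemma 5.1, so rounds can be repeated with the same $\rho$. Let the first round end at $t_1$, and continue until a round ends at $t_1+s$ with $s\ge T$. From $z_{t_1+s}+m=F^s(z_{t_1}+m)$ we get

$$
m=(I-F^{-s})^{-1}\big(F^{-s}z_{t_1+s}-z_{t_1}\big).
$$

Both $z_{t_1}$ and $z_{t_1+s}$ are known within $g\rho$, so $m$ is known within $g'\rho$.

Thus, after at most $T+4n$ probes, both $m$ and the current $z$ are known within $g'\rho$. Since $\kappa\ge1$, the argument can be repeated with $g'\rho$ in place of $\rho$. ∎

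## 6 Putting the Two Phases Together

The full policy runs Contract until the uncertainty is small, and then runs Bisect forever.

**Theorem 6.1.** Let $l=n$, or let $l=1$ with $A$ nonresonant. Assume one of the following:

(i) condition (2) holds, with $X_0$ arbitrary;

(ii) $|\det A|^\nu<2$ and $\operatorname{diam}X_0+\operatorname{diam}M\le\rho_0$, where $\rho_0>0$ depends only on $A$, $B$ and $r$.

Then $\gamma_l<1$, and for every $\gamma\in(\gamma_l,1)$ there is a policy with

$$
\operatorname{diam}\hat X_0[k]\le C(\gamma/\lambda_{\min})^k,\qquad\operatorname{diam}\hat X_k[k]\le C\gamma^k .
$$

For $l=n$, the same policy also gives $\operatorname{diam}\hat M[k]\le C\gamma^k$.

*Proof.* Under (i), $|\det F|\le(1+\varepsilon)^n\le e^{1/4}<2$. So $\gamma_l<1$ in both cases. Fix $\gamma'\in(\gamma_l,\gamma)$, and let $\rho_*$ be the radius that Lemma 4.2 provides for $l$ and $\gamma'$.

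We first reach accuracy $\rho_*$ in bounded time. Under (i), this is Lemma 5.2. Under (ii), let $\rho_0$ be the radius in Lemma 4.2 for $l=n$ and the rate $(1+\gamma_n)/2$. Both $z_0$ and $m$ are known within $\rho_0$, so that version of Bisect reaches accuracy $\rho_*$ in bounded time.

Now run Bisect with $l$ and $\gamma'$. For $\nu t\le k<\nu(t+1)$, the state $x_k$ equals $A^{k-\nu t}w_t$ plus a known vector. Lemma 4.2 therefore gives $\operatorname{diam}\hat X_k[k]\le C\gamma'^k$, and the same bound for $\hat M[k]$ if $l=n$. Finally,

$$
\operatorname{diam}\hat X_0[k]\le C\|A^{-k}\|\gamma'^k\le C(\gamma/\lambda_{\min})^k,
$$

because $\|A^{-k}\|^{1/k}\to1/\lambda_{\min}$. ∎

**Proposition 6.2.** For every $n\ge1$, condition (1) implies condition (2).

The proof is in Appendix A.4. Theorem 6.1 with $l=n$ thus covers every system and prior in Theorem 6.3 of [1]. It gives a strictly faster rate, and it recovers the current state and the landmark as well.

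## 7 Limits of Localization

We now examine in turn the rates, the factor $n^2$, and the number $2$ in Theorem 6.1. Write

$$
\Delta_k=\big|\,\|x_k-m\|-r\,\big|
$$

for the distance from the state to the sensing sphere. Whenever the prior is full-dimensional, we replace $\Omega$ by a product of two open balls inside it. For a fixed policy this only shrinks the estimates.

### 7.1 The Rates

**Definition 7.1.** Let $U=M\oplus\mathcal B(0,r)$. The set $M$ is *remote* if no inputs take a point of $U$ to a point of $U$ in $j$ steps, for any $1\le j<\nu$.

Under full actuation every $M$ is remote. In general, remoteness says that $U-A^jU$ misses the proper subspace $\operatorname{range}[B,\dots,A^{j-1}B]$ for $1\le j<\nu$. Since $I-A^j$ is invertible, any compact $M$ becomes remote after a large translation in a generic direction.

The next two lemmas say that there are few records, and that the state must often be close to the sphere.

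**Lemma 7.2.** If $M$ is remote and $\operatorname{diam}\hat X_k[k]\to0$ uniformly, then at most $C2^{k/\nu}$ records $y_{0:k}$ occur.

*Proof.* Say that the record branches at time $k$ if both values of $y_k$ can follow $y_{0:k-1}$. In that case some consistent $x_k$ lies in $U$, so all consistent $x_k$ are within $o(1)$ of $U$. By compactness, the property in Definition 7.1 holds for a neighborhood of $U$. After a fixed time, the branchings along any record are therefore at least $\nu$ steps apart. A binary tree with at most $k/\nu+C$ branchings on each path has at most $2^{k/\nu+C}$ leaves. ∎

**Lemma 7.3.** Let the prior be full-dimensional, and suppose that $\operatorname{diam}\hat X_0[k]\le Ca^k$ with $a<1$. Let $v\ne0$. Suppose that $A^k$ maps every segment in $\hat X_0[k-1]$ parallel to $v$ to a segment of length at most $C\gamma^k$. Then there is $\alpha>0$ such that, for almost every configuration, the set $\{k:\Delta_k\le C\gamma^k\}$ has lower density at least $\alpha$.

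*Proof.* Fix $m$ and a chord, parallel to $v$, of the ball of initial states. Partition the chord into maximal intervals on which $y_{0:k}$ is constant. Each has length at most $Ca^k$.

On an interval of level $k-1$, the state $x_k$ is an affine function of $x_0$. Since a ball is convex, the interval splits into at most three intervals of level $k$. If it does split, one of its points is mapped to the sensing sphere, so $\Delta_k\le C\gamma^k$ on the whole interval.

Give an interval weight $3^{-j}$ if $j$ splits led to it. The weights at each level sum to at most one. Hence at most $3^{\alpha k}$ intervals of level $k$ have $j\le\alpha k$. Their total length is at most $C(3^\alpha a)^k$, which is summable for small $\alpha$. The Borel–Cantelli lemma proves the claim on each chord, and Fubini's theorem completes the proof. ∎

**Theorem 7.4.** Let the prior be full-dimensional and let $M$ be remote, which is automatic under full actuation. Consider any policy, and let $\gamma,a\in(0,1)$.

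(a) If $\hat X_k[k]$ and $\hat M[k]$ both have diameter at most $C\gamma^k$, then $\gamma\ge\gamma_n$.

(b) If $\operatorname{diam}\hat X_k[k]\le C\gamma^k$, then $\gamma\ge\gamma_1$.

(c) Assume also (2) and that $A$ is nonresonant. If $\operatorname{diam}\hat X_0[k]\le Ca^k$, then $a\ge a_*$.

*Proof.* (a) The configurations producing a given record have volume at most $C|\det A|^{-k}\gamma^{2nk}$. Lemma 7.2 gives $0<\operatorname{vol}\Omega\le C(\gamma/\gamma_n)^{2nk}$ for all $k$.

(b) Lemma 7.3 applies with any $v$. So almost every configuration has $\Delta_k\le C\gamma^k$ infinitely often.

For a given record, $x_0$ ranges over a set of volume at most $C|\det A|^{-k}\gamma^{nk}$. For each such $x_0$, the inequality $\Delta_k\le C\gamma^k$ confines $m$ to a shell of volume $C\gamma^k$. By Lemma 7.2, the configurations satisfying this inequality have total volume at most $C(\gamma/\gamma_1)^{(n+1)k}$. If $\gamma<\gamma_1$, these volumes are summable, which contradicts the Borel–Cantelli lemma.

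(c) For $n=1$ this is (b). Let $n\ge2$, and suppose that $\gamma:=a\lambda_{\min}<\gamma_1$. We will find $n+1$ equally spaced times at which the state is close to the sphere, and then show that this event has summable volume.

By (2), $\log|\det F|\le n\varepsilon\le1/(6(n+1))$. Hence

$$
\nu\log(|\det A|^2\gamma_1)\le\frac{1/3+1/18-\log2}{n+1}<0,\qquad\text{so}\qquad|\det A|\,\gamma^{1/2}<1. \tag{6}
$$

The matrix $A$ is diagonalizable, and its eigenvalues have modulus at most $|\det A|$. Thus $\operatorname{diam}\hat X_k[k]\le C(|\det A|a)^k\to0$, and Lemma 7.2 applies.

Take an eigenvector whose eigenvalue has modulus $\lambda_{\min}$, and let $v\neq0$ be its real or imaginary part. Then $\|A^kv\|\le C\lambda_{\min}^k$, so Lemma 7.3 applies with this $\gamma$. By Szemerédi's theorem, there is $J$ such that almost every configuration lies in infinitely many of the sets

$$
S_{k,q}=\{\Delta_{k+qj}\le C\gamma^k\text{ for }0\le j\le n\},\qquad1\le q\le J.
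$$

It remains to show that their volumes are summable.

Fix a large $k$, a value of $q$, and a record $y_{0:k+qn}$. Use the coordinates $x=x_k$ and $z=x_k-m$, which multiplies volume by $|\det A|^k$. The variable $x$ ranges over a set of bounded diameter and of volume at most $C(|\det A|\gamma^n)^k$. Put

$$
d_j=x_{k+qj}-x_k=(A^{qj}-I)x+b_j,
$$

where $b_j$ is fixed by the record. With $\omega=C\gamma^k$, points of $S_{k,q}$ satisfy

$$
\big|\|z\|^2-r^2\big|\le\omega,\qquad\big|2\langle z,d_j\rangle+\|d_j\|^2\big|\le2\omega\quad(1\le j\le n). \tag{7}
$$

*Case 1: every $\|d_j\|\le\sqrt\omega$.* Write $p=z/\|z\|$. By (7), $\|z\|$ lies in an interval of length $C\omega$ around $r$, and $|\langle p,d_j\rangle|\le C\omega$ for all $j$. For fixed $p$ and any $s\in(0,1)$, the admissible $x$ have volume at most

$$
C\min\{1,\omega^n/|D_q(p)|\}\le C\omega^{ns}|D_q(p)|^{-s}.
$$

Integrating in polar coordinates and using Proposition 2.4 bounds the volume in this case by $C_s\,\omega^{1+ns}$.

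*Case 2: some $\|d_j\|>\sqrt\omega$.* For fixed $x$, (7) places $z$ in a spherical shell and in a slab. The slab has width $2\omega/\|d_j\|$ and is centered at distance $\|d_j\|/2$ from the origin.

Every hyperplane section of the shell has $(n-1)$-dimensional volume at most $C\sqrt\omega$. For hyperplanes within $3r/4$ of the origin, the bound improves to $C\omega$. Use the first bound if $\|d_j\|>r$ and the second otherwise. Either way, the admissible $z$ have volume at most $C\omega^{3/2}$. By (6), the volume in this case is at most

$$
C\big(|\det A|\gamma^{n+3/2}\big)^k\le C\gamma^{(n+1)k}.
$$

Summing over records and returning to the original coordinates gives

$$
\operatorname{vol}S_{k,q}\le C_s\,2^{k/\nu}|\det A|^{-k}\gamma^{(1+ns)k}=C_s\big(\gamma^{1+ns}/\gamma_1^{\,n+1}\big)^k .
$$

For $s$ close to $1$ this is summable, which contradicts the Borel–Cantelli lemma. ∎

### 7.2 The Dependence on Dimension

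**Theorem 7.5.** Let $n\ge2$, $A=(1+\varepsilon)I$ and $B=I$. Suppose that $M\supset\mathcal B(c,R)$ and $X_0\supset\mathcal B(c,R+r)$ for some $R\ge0$. If $(2+2R/r)\varepsilon\ge1280/n^2$, then no policy localizes.

Taking $M=\mathcal B(c,R)$ shows that (2) cannot be relaxed by more than an absolute factor for these systems.

*Proof.* We find distinct initial states that never produce a second positive bit. Scale so that $r=1$, and put $\delta=640/n^2$. Consider the configurations $m=c+Rv$, $x_0=c+(R+1)v$ with $\|v\|\le1$.

Apply the inputs that the policy assigns to the record $1,0,0,\dots$. Then $x_k-m$ is a fixed vector plus $((1+\varepsilon)^k(R+1)-R)v$, and this coefficient is at least $1+k\delta$. A positive bit at time $k\ge1$ therefore requires $v$ to lie in a fixed ball $Q_k$ of radius $\varrho_k=(1+k\delta)^{-1}$. It suffices to find two points of the unit ball outside all the $Q_k$.

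If $n\le600$, then $\sum_{k\ge1}\varrho_k^n<1/((n-1)\delta)\le1$, and comparing volumes proves this.

Let $n>600$. Choose a subspace $V$ of dimension $d=\lceil n/2\rceil$ orthogonal to the centers of all $Q_k$ with $k\le n/2$. Its unit sphere misses these balls. For each remaining $k$, there is a unit vector $p_k\in V$ such that every unit $v\in V\cap Q_k$ satisfies $\langle v,p_k\rangle\ge\sqrt{1-\varrho_k^2}$.

Let $Z$ be a standard Gaussian vector in $V$, and put $v=Z/\|Z\|$. For $n/2<k\le3/\delta$ we have $1-\varrho_k^2\ge k\delta/4$. So $v$ avoids all these $Q_k$ provided that

$$
\|Z\|^2\ge d/4\qquad\text{and}\qquad\langle Z,p_k\rangle^2<dk\delta/16\ \text{ for all such }k.
$$

The first condition fails with probability at most $(e^{3/4}/4)^{d/2}\le e^{-n/7}$, by Chernoff's bound. By Šidák's inequality and the Gaussian tail bound, the second holds with probability at least

$$
\prod_{k>n/2}(1-e^{-10k/n})\ge\exp\big(-2e^{-5}(1+n/10)\big)\ge e^{-n/100}.
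$$

For $k>3/\delta$ we have $\varrho_k<1/4$. By Proposition 2.1(c), the probability that $v$ lies in one of these later balls is at most

$$
4^{3-d}\sum_{k\ge1}\varrho_k^2\le4^{3-d}/\delta\le n^22^{-n}.
$$

Since $e^{-n/100}>e^{-n/7}+n^22^{-n}$ for $n>600$, a set of unit vectors of positive measure in $V$ avoids every $Q_k$. ∎

### 7.3 The Instability Threshold

**Theorem 7.6.** If $|\det A|\ge2$ and the prior is full-dimensional, then no policy localizes. Consequently, a fully actuated system can be localized from some full-dimensional prior if and only if $|\det A|<2$.

*Proof.* The second statement follows from the first and Theorem 6.1(ii). For the first, suppose that a policy localizes. We show that $\operatorname{vol}\hat M[k]\to0$ almost everywhere, and that there are too few records to allow this.

*Step 1: the volume of a record.* An infinite record determines $x_0$, so it is produced by a null set of configurations. Only countably many records contain finitely many ones. Hence almost every configuration produces infinitely many ones.

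Fix $y_{0:k}$ and $m$. The initial states whose next positive bit occurs at time $k+j$ share their inputs up to that time. They therefore occupy volume at most $C|\det A|^{-k-j}$. Summing over $j$ and integrating over $m$ gives

$$
\operatorname{vol}\{\text{configurations producing }y_{0:k}\}\le C|\det A|^{-k}\operatorname{vol}\hat M[k]. \tag{8}
$$

*Step 2: $\inf_k\Delta_k=0$ almost everywhere.* Suppose not. Then for some $m$ and $\Delta>0$ there is a set $Y$ of initial states, of positive volume, that produce infinitely many ones and have $\Delta_k\ge\Delta$ for all $k$.

As in Section 4, choose a centered ellipsoid $E'$ with $A^{-1}E'\subset E'$, and scale it to contain $\mathcal B(0,2r)$. The sets $A^{-k}E'$ are nested, convex and symmetric, and they shrink to a point. If a translate of a smaller one meets a translate of a larger one, it lies in the threefold dilate of the larger. The usual Vitali proof of the Lebesgue density theorem therefore applies to this family. Pick $x_0\in Y$ such that the proportion of $V_k=x_0+A^{-k}E'$ occupied by $Y$ tends to one.

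Take a large $k$ at which $x_0$ gives $y_k=1$. The points of $V_k$ cannot all produce the same record $y_{0:k}$, since $x_k+E'$ would then fit in the sensing ball. Let $j\le k$ be the first time at which their bits differ. On $V_k$, the state $x_j$ is an affine function whose image has diameter at most $\operatorname{diam}E'$. Some $x'\in V_k$ is mapped to the sensing sphere.

Put $\theta=\min\{1,\Delta/(2\operatorname{diam}E')\}$. On the subset $x'+\theta(V_k-x')$ of $V_k$ we have $\Delta_j<\Delta$. So $Y$ misses a proportion $\theta^n$ of $V_k$ for infinitely many $k$, a contradiction.

*Step 3: $\operatorname{vol}\hat M[k]\to0$ almost everywhere.* Fix $x_0$ such that the conclusion of Step 2 holds for almost every $m$. Group the landmarks by the infinite record they produce. The landmarks in one class share a trajectory $(x_k)$, and the class lies on one side of each sphere $\partial\mathcal B(x_k,r)$. A landmark with $\inf_k\Delta_k=0$ is thus not a density point of its class. It follows that every class is null.

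Now let $m'\in\bigcap_k\hat M[k]$. For each $k$, some initial state in $\hat X_0[k]$ produces the observed record together with $m'$, and these states tend to $x_0$. Passing to the limit shows that $m'$ lies in the class of $m$ or on one of the spheres $\partial\mathcal B(x_k,r)$. The decreasing sets $\hat M[k]$ therefore have a null intersection.

*Step 4: counting.* Fix $s>0$. There are at most $2^k$ records $y_{0:k}$. By (8), the configurations with $\operatorname{vol}\hat M[k]\le s$ have volume at most $C2^k|\det A|^{-k}s\le Cs$. Letting $k\to\infty$ and using Step 3 gives $\operatorname{vol}\Omega\le Cs$ for every $s>0$, which is impossible. ∎

## 8 Numerical Examples

The following numbers are evaluations of the bounds, not simulation results.

*Admissible instability.* Let $n=20$, $A=(1+\varepsilon)I$, $B=I$ and $\operatorname{diam}M=r$. Condition (1) requires $\varepsilon<1.1\times10^{-7}$. Condition (2) allows $\varepsilon=1/3780\approx2.6\times10^{-4}$.

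*Rates.* Let $n=2$, $B=I$ and $r=2$, let $M$ be a unit square, and take a full-dimensional prior. Let $A$ be $1.01$ times the rotation by $0.001$ radians. This matrix is nonresonant and satisfies (2). The rate formula of [1] gives $a>0.990$, whereas the optimal rate is $a_*\approx0.791$. The optimal joint rate for the current state and the landmark is $\gamma_2\approx0.845$.

## 9 Conclusion

Condition (2) weakens the hypothesis of [1], has the right order in the dimension, and allows recovery of the landmark. Under this condition, with a full-dimensional prior and either full actuation or a remote landmark, the optimal joint rate is $\gamma_n$. If $A$ is also nonresonant, the optimal rates for the current and initial states are $\gamma_1$ and $\gamma_1/\lambda_{\min}$.

These optimal rates are infima, and we do not show that they are attained. Our constants can be very large, and we make no claim of computational efficiency. The exact initial-state rate remains open for resonant matrices and outside condition (2). The exact threshold and rates for underactuated systems with a landmark that is not remote are also open.

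## A Proofs of Propositions

### A.1 Proof of Proposition 2.1

(a) Scale $f$ to have norm one. Over any section $K\cap\{f=t\}$, the body contains two cones of total height $L$. Each section therefore has $(d-1)$-dimensional volume at most $d\operatorname{vol}K/L$. Integrate over $t$.

(b) Some point of $K$ is at distance at least $\operatorname{diam}K/2$ from the center of the ball. The cone joining that point to the perpendicular equatorial disc lies in $K$, and its volume gives the bound.

(c) The convex hull of the cap lies in the half-ball of radius $\varrho$ with the same base. Surface area is monotone under inclusion of convex bodies, so the cap has no more area than a hemisphere of radius $\varrho$. ∎

### A.2 Proof of Proposition 2.2

Put $Q=\|\zeta\|^2-P^2\le0$ and $\ell=\langle\zeta,p\rangle-s$. Expanding the squares gives

$$
\|\zeta-hp\|^2-r^2=Q-2h\ell,\qquad\|\zeta-sp\|^2-b^2=Q-2s\ell.
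$$

If the first expression is positive, then $\ell<0$. Otherwise, since $0<s\le h$,

$$
Q-2s\ell=(1-s/h)Q+(s/h)(Q-2h\ell)\le0. \qquad ∎
$$

### A.3 Proof of Proposition 2.4

Let $v_1,\dots,v_n$ be an eigenbasis consisting of real vectors and conjugate pairs, with eigenvalues $\lambda_1,\dots,\lambda_n$. Multiplying the matrix that defines $D_q(p)$ by $[v_1\cdots v_n]$ gives the entries $(\lambda_i^{qj}-1)\,p^\top v_i$. The determinant of $(\lambda_i^{qj}-1)_{j,i}$ is the Vandermonde determinant of the distinct numbers $1,\lambda_1^q,\dots,\lambda_n^q$. Hence $|D_q(p)|$ is a positive constant times $\prod_i|p^\top v_i|$. Any unit $p$ for which this product is nonzero proves the first claim.

Use the real and imaginary parts of the $p^\top v_i$ as linear coordinates. Then $|D_q|^{-s}$ is a constant times a product of factors $|t|^{-s}$ on $\mathbb R$ and $|t|^{-2s}$ on $\mathbb C$. For $s<1$ it is locally integrable on $\mathbb R^n$. By homogeneity it is integrable on the sphere. ∎

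### A.4 Proof of Proposition 6.2

Let $\bar D$ be the maximum in (1), and let $\beta$ be the right side of (1). Then $\bar D\le\beta/2$.

For $n=1$ we have $\nu=1$, $N=2$, $\eta=-1$ and $\beta=1$. The bound $|A^3-1|\le1/2$ forces $A>1$. So $3\varepsilon\le A^3-1\le\bar D$, which gives (2).

Let $n\ge2$. The sphere is connected, so two of the open caps meet, and $\eta>1/2$. Thus $\beta\le\frac15\sqrt{2(n+1)/n}$ and $\bar D<1/3$.

The identity $A-I=A^{-2}(A^3-A^2)$ gives $\|A-I\|\le2\bar D/(1-\bar D)\le1$. Then $2(A-I)=(A^2-I)-(A-I)^2$ gives $\|A-I\|\le\bar D$. Consequently $\|F^j-I\|\le\bar D$ for $0\le j\le N$. From

$$
N(F-I)=(F^N-I)-(F-I)\sum_{j=0}^{N-1}(F^j-I)
$$

we obtain $\varepsilon\le\bar D/(N(1-\bar D))$. By (1), it now suffices to prove

$$
N\big(1/\beta-1/2\big)\ge3n(n+1).
$$

For $n=2$, covering the circle by open arcs of length $\pi/3$ needs $N\ge7$. Hence $\eta\ge\cos(2\pi/7)>0.62$ and $\beta<0.28$. The left side then exceeds $21$, while the right side is $18$.

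For $n\ge3$ we have $\beta<1/3$, so it suffices that $N\ge\frac65n(n+1)$. For $n=3,4,5$, one cap occupies the fractions

$$
\frac{2-\sqrt3}4,\qquad\frac16-\frac{\sqrt3}{4\pi},\qquad\frac12-\frac{9\sqrt3}{32}
$$

of the sphere. These give $N\ge15$, $35$ and $78$ respectively, which is enough. For $n\ge6$, Proposition 2.1(c) with $\varrho=1/2$ gives $N\ge2^n\ge\frac65n(n+1)$. ∎
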